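# Lossy Channel Games without Computable Winning Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitrova and Finkbeiner proved that finite-state strategies suffice for safety and reachability in lossy channel games under incomplete information. We show that this fails once the goal has to be reached only under fair scheduling. We construct such a game, with a one-letter message alphabet, in which the controller has an observation-based winning strategy but no computable one, even relative to the third Turing jump. We then determine the ω-regular objectives on observations for which computable strategies always suffice, with finite plays won by the controller: they are exactly those recognized by deterministic Büchi automata. Finally, for every ω-regular objective, a controller that can win by also counting the steps of its environment can do so with a strategy of low Turing degree. Here "low" cannot be replaced by "computable".

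## 1 Introduction

Games on lossy channel systems model the synthesis of protocols over unreliable links. Abdulla, Bouajjani and d'Orso [1] studied them under perfect information. Dimitrova and Finkbeiner [4] considered a controller that sees only its own process and the heads of some channels. They showed that safety and reachability games are decidable and admit finite-state strategies, and that weak parity games are undecidable. For the undecidable cases they suggested abstraction techniques. Undecidability leaves open whether a game that the controller wins has an implementation for such a technique to find. Non-computable winning strategies are known to be necessary in games specified by counter automata with *reliable* zero tests [6]. Without zero tests, counter automata still accept non-Borel ω-languages and have a highly undecidable inclusion problem [7]. We know of no earlier lossy channel game that requires a non-computable strategy.

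We construct such games for *reachability under fair scheduling*. In the main example, the controller has an observation-based winning strategy computable from the fourth Turing jump, and none computable from the third. It rests on a lossy counter automaton that can read every $\emptyset'''$-computable infinite word, but not every infinite word. Two positive results delimit the example. Deterministic Büchi objectives, including the undecidable weak parity objectives, always admit computable strategies, and no other ω-regular objective does. Moreover, low strategies suffice for all ω-regular objectives if the controller can count the steps of its environment. For safety, this ability makes no difference to the winner when the environment can idle [4]. In our example it lowers the required oracle by more than three jumps.

Our constructions use a device of Abdulla and Jonsson [3] and Mayr [10]: a computation with a fixed supply of tokens can suffer only finitely many losses. Growing the supply by one after each faithful simulation also goes back to [10]. These devices do not by themselves defeat computable strategies. The controller must be allowed to revise an answer after a loss, and the game cannot tell this from the correction of a mistake. We therefore let each revision advance the environment by one question, while each loss sets it back by two. The positive results use knowledge sets [11] and the better-quasi ordering property exploited in [4].

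## 2 Lossy Channel Games and Their Strategies

We recall the model of [4].

**Definition 1.** A *partially specified lossy channel system* consists of two finite-state processes, numbered 0 and 1, and finitely many FIFO channels over a finite message alphabet. The processes have disjoint sets $\Sigma_0,\Sigma_1$ of transition labels, and the labels in $\Sigma_\exists\subseteq\Sigma_0$ are *controllable*. For each channel, a transition has a guard (true, empty, or a given head) and an operation (write, read, or none). A set of *observable* channels includes all those that process 0 tests or reads.

A *state* $s=(p,q_0,q_1,w)$ gives the scheduled process $p$, the two locations and the channel contents. We write $s\overset a\Rightarrow s'$ if $s'$ results from a transition of process $p$ labeled $a$, with arbitrary message losses before and after it. The process scheduled in $s'$ is arbitrary. The two initial states have the initial locations and empty channels. The *observation* $\mathit{obs}(s)$ consists of $p$, $q_0$ and, if $p=0$, the head or emptiness of each observable channel.

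**Definition 2 (LC-game).** If $p=1$, then $\mathit{Player}_\forall$ chooses any step. If $p=0$, consider the labels enabled without losses, which depend only on the observation. $\mathit{Player}_\exists$ chooses an enabled controllable label. He may instead choose $\bot$ if there is none, or if an uncontrollable label is enabled. $\mathit{Player}_\forall$ then chooses a step whose label is the chosen one or an enabled uncontrollable one. A *play* is a maximal sequence of such steps from an initial state.

A *strategy* maps play prefixes ending with $p=0$ to admissible choices. We do not record these choices in plays, since the strategy determines them. An unrestricted strategy has *perfect information*. We use the two restrictions of [4]:

- An *asynchronous* ($\mathit{obs}^+$-consistent) strategy depends only on the sequence of observations with $p=0$ and labels in $\Sigma_0$. These are the observation-based strategies of [4].
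- A *step-counting* ($\widetilde{\mathit{obs}}$-consistent) strategy depends only on the sequence of all observations and labels in $\Sigma_0$.

Every asynchronous strategy is step-counting.

An *objective* is an ω-regular language $L\subseteq\Gamma^\omega$. A game with objective $L$ colors each observation with a letter of $\Gamma$. A strategy is *winning* if every infinite play that follows it has its color sequence in $L$. As in the parity games of [4], finite plays are won by $\mathit{Player}_\exists$.

A play is *fair* if it schedules both processes infinitely often. The *fair reachability* objective requires every fair play to visit a given set of observations.

We write $\varphi_j^Z$ for the $j$-th partial function computable with oracle $Z$, and $Z'$ for the Turing jump of $Z$. A set $Z$ is *low* if $Z'$ is computable from $\emptyset'$.

**Definition 3.** A *lossy counter automaton* $\mathcal N$ over an alphabet $A$ has finitely many locations and counters, the latter initially zero. An *input location* has exactly one outgoing transition for each letter, which leaves the counters unchanged. Transitions from other locations read no input, and may increment, decrement or zero-test each counter. A *run* is a sequence of transitions and *losses*, each loss removing a token from a counter.

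A run is *complete* if it reads infinitely many letters. The set of words read by complete runs is $L(\mathcal N)$. A *feeder* maps each finite lossless run that ends in an input location to the next letter.

**Example.** Each $\mathcal N$ yields a fair reachability game $\mathcal G(\mathcal N)$ with a one-letter message alphabet. There is a channel for each counter, a channel $c_a$ for each $a\in A$, and a channel $c_{\rm ack}$, which is the only observable one. Process 0 starts in *ask* and has the following transitions, with $\Sigma_\exists=A$.

| From | Label | Guard or operation | To |
|---|---|---|---|
| *ask* | $a\in A$ | write to $c_a$ | *wait* |
| *wait* | ack | read from $c_{\rm ack}$ | *ask* |
| *wait* | timeout | $c_{\rm ack}$ is empty | *goal* |
| *goal* | stay | none | *goal* |

Process 1 is $\mathcal N$ with an idle loop at each location. Its transition on a letter $a$ reads from $c_a$ and writes to $c_{\rm ack}$. The location to be reached is *goal*.

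All plays are infinite. A play is lost exactly when it schedules process 0 infinitely often outside *goal*, so the objective is also a co-Büchi condition.

**Proposition 1.** *Let $\mathcal N$ be a lossy counter automaton and $Z$ an oracle.*

1. *If $\alpha\notin L(\mathcal N)$, then playing the letters of $\alpha$ in order is an asynchronous winning strategy in $\mathcal G(\mathcal N)$.*
2. *If $L(\mathcal N)$ contains every $Z$-computable infinite word, then no $Z$-computable asynchronous strategy wins.*
3. *If every computable feeder is followed by some complete lossless run, then no computable strategy wins, even with perfect information.*

*Proof.* The channels $c_a$ and $c_{\rm ack}$ together hold at most one message, and none at *ask*. Between sending a letter and receiving its acknowledgement, process 1 therefore consumes exactly that letter. Hence a lost play induces a complete run on the letters chosen by $\mathit{Player}_\exists$. This proves (1).

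Conversely, a run induces a play as follows. Schedule process 1 until it reaches an input location. Then let process 0 send the letter, process 1 consume it, and process 0 read the acknowledgement, and repeat. A complete run gives a fair play that avoids *goal*. Applying a strategy to the prefixes obtained in this way turns it into a feeder, which proves (3).

At *ask*, the information available to an asynchronous strategy is determined by the letters already sent. The strategy thus defines a single infinite word. Under the hypothesis of (2), every finite word is read by some run, so a prefix realizing any given sequence of sent letters can be found by search. The word of a $Z$-computable strategy is therefore $Z$-computable, and a complete run on it gives a lost play. ∎

## 3 Computability of Winning Strategies

**Programming lossy counters.** We construct two automata $\mathcal N_1$ and $\mathcal N_4$ over $A=\{0,1,{;},\#\}$. A *block* is a word whose only $\#$ is its last letter. The semicolons divide a block into rows. Its *entry* $(j,k)$ is bit $k$ of row $j$, both counted from zero. A missing entry counts as 0.

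The automata have variables $j,e,u,y,z$. Each variable is a group of counters, and its value is their sum. One counter in each group is its *home*. Every subroutine ends by moving all tokens home and zero-testing the other counters. With a bit $b$ in the finite control we represent the number
$$k=2e+b.$$
Thus $k$ can be incremented by one, but **each token lost from $e$ decreases $k$ by two**.

The instruction "guess $v$" empties $v$ and then increments it any number of times. The next two subroutines are deterministic and only move tokens within groups.

- READ returns entry $(j,k)$ of the next block. It moves a token of $j$ aside for each row it skips, and a token of $e$ for each pair of bits it skips in the selected row. Even with losses, it returns only after consuming exactly one block. Without losses, if no $\#$ remains, it reads the whole remaining input.
- SIM$(P;\vec v;z)$ loads the values $\vec v$ into the counters of a deterministic Minsky machine $P$ and runs $P$. The counters of $P$ belong to the group of $z$. Each increment, including those made during loading, takes a token from the home of $z$, and each decrement returns one. The result is *halt* if $P$ halts, and *overflow* if a token is needed and the home is empty.

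We assume that every Minsky machine counts its steps in an extra counter. Then the supremum $\mathrm{sp}_P(\vec v)$ of the sum of its counters is finite exactly when it halts on $\vec v$. Without losses, SIM returns *halt* if $\mathrm{sp}_P(\vec v)\le z$, and *overflow* otherwise.

Neither subroutine increases a variable. Each behaves as specified whenever the variables it uses lose no token during its execution.

**Two automata.** Let $Z=\emptyset$ for $\mathcal N_1$ and $Z=\emptyset'''$ for $\mathcal N_4$. For $i\in\{0,1\}$ put
$$B_i=\{(j,k)\mid \varphi_j^Z(k)=i\}.$$
Both automata execute the following program, starting with $k=0$. An iteration of the outer loop is called an *epoch*.

```
guess j
loop forever
    i := READ
    guess u; guess y
    repeat TEST_i until READ ≠ i
    k := k + 1
```

An entry $i$ at $(j,k)$ is a claim that $(j,k)\notin B_i$. The automaton tries to refute the claim by passing TEST$_i$ forever. If the entry changes, it moves to the next question.

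For $\mathcal N_1$, choose a machine $P_i$ that halts exactly on $B_i$. Its TEST$_i$ executes SIM$(P_i;j,k;y)$, with $y$ as the supply of tokens, and blocks unless the result is *halt*. It reads no input.

For $\mathcal N_4$, the set $B_i$ is $\Sigma^0_4$. The set of indices of machines that diverge on infinitely many inputs is $\Pi^0_3$-complete [12]. Hence there is a machine $P_i$ such that
$$(j,k)\in B_i\iff \text{for some }u,\ P_i(j,k,u,y)\text{ diverges for infinitely many }y. \tag{1}$$
In $\mathcal N_4$, TEST$_i$ has four steps.

1. Empty $z$.
2. Repeat any number of times: execute SIM$(P_i;j,k,u,y;z)$, block unless the result is *overflow*, and increment $z$.
3. Either read letters other than $\#$ forever, or read one block and decrement $y$ for each of its letters, blocking if this is impossible.
4. Empty $y$ and move all tokens of $z$ to $y$.

We first show that correct claims, presented in sufficiently long blocks, stop every run.

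**Proposition 2.** *For $\mathcal N\in\{\mathcal N_1,\mathcal N_4\}$ and the corresponding $Z$, some $Z'$-computable infinite word is not in $L(\mathcal N)$.*

*Proof.* Put $f(j,k)=1$ if $(j,k)\in B_0$, and $f(j,k)=0$ otherwise. Then $(j,k)\notin B_{f(j,k)}$ for all $j,k$. Let $n_t$ be $t+1$ plus the sum of the defined values among $\varphi^\emptyset_0(t),\ldots,\varphi^\emptyset_t(t)$. This sequence is $\emptyset'$-computable and eventually exceeds every total computable function.

Let the block $\tau_t$ list the entries $f(j,k)$ for $j,k\le n_t$. The word $\tau_0\tau_1\cdots$ is $Z'$-computable. Suppose that it has a complete run.

*There is a last epoch.* After it is guessed, $j$ never increases, so it is eventually constant. Each epoch reads a block and increments $k$ only once, so $k\le t$ whenever a READ starts on $\tau_t$. From some point on, therefore, the requested entry is always present, and every READ without a loss in $e$ returns $f(j,k)$.

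An epoch that starts after this point can end only if $e$ loses a token, since otherwise all its READs agree. Such an epoch changes $k$ by at most $1-2=-1$. Hence only finitely many epochs end.

*The claim in the last epoch is correct.* The run is complete and the input has infinitely many blocks, so the last epoch executes its inner loop infinitely often. The values $j,k,u$ no longer increase and eventually stabilize. Consider only the part of the run after this. READ returns $f(j,k)$ and the loop continues, so $i=f(j,k)$. Thus $(j,k)\notin B_i$.

*The tests of $\mathcal N_1$ fail.* In $\mathcal N_1$ the value $y$ also stabilizes. The next simulation is faithful and returns *overflow*. The run blocks, a contradiction.

*The tests of $\mathcal N_4$ fail.* By (1), there is a $y_0$ such that $P_i(j,k,u,y)$ halts for all $y\ge y_0$. The function
$$g(x)=\max\bigl(\{0\}\cup\{\mathrm{sp}_{P_i}(j,k,u,y)\mid y_0\le y\le x\}\bigr)$$
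is total, computable and nondecreasing.

Consider a test that starts with $y=x$ and reads a block of length at least $y_0$. Since step 3 succeeds, we have $y_0\le y\le x$ throughout step 2. Suppose that an iteration of step 2 starts with $z\ge g(x)$ and ends with a larger $z$. It has lost no token of $z$. It must then have lost a token of $y$, because a faithful simulation would have returned *halt*. There are at most $x$ such iterations, and each iteration raises $z$ by at most one. The next test therefore starts with
$$y\le G(x):=g(x)+x.$$

Fix a sufficiently late test, which starts with $y=x_0$ and reads $\tau_{t_0}$. The $r$-th test after it starts with $y\le G^r(x_0)$ and reads $\tau_{t_0+2r}$. Its step 3 succeeds, so
$$n_{t_0+2r}\le|\tau_{t_0+2r}|\le G^r(x_0)\le G^{t_0+2r}(x_0)\qquad\text{for all }r.$$
But $n_t$ eventually exceeds the computable function $t\mapsto G^t(x_0)$, a contradiction. ∎

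For the opposite direction we use the recursion theorem [12]: for every partial $Z$-computable function $\psi$ of two arguments, there is a $j$ with $\varphi^Z_j=\psi(j,\cdot)$. It provides a row in which the opening claim of every epoch is wrong.

**Proposition 3.** *Every computable feeder is followed by a complete lossless run of $\mathcal N_1$. Every $\emptyset'''$-computable infinite word belongs to $L(\mathcal N_4)$.*

*Proof.* Fix a computable feeder for $\mathcal N_1$. Given $j$, construct a lossless run that follows the feeder and first guesses $j$. Whenever the first READ of epoch $k$ returns $i$, execute $P_i(j,k)$ separately until it halts, and let the run guess $u=0$ and $y=\mathrm{sp}_{P_i}(j,k)$. If $P_i(j,k)$ diverges, the construction stalls.

Let $\psi(j,k)$ be the result of the first READ of epoch $k$, if the construction gets that far. This function is partial computable. Choose $j$ with $\varphi_j^\emptyset=\psi(j,\cdot)$. For this $j$, whenever epoch $k$ opens with the result $i$, we have $(j,k)\in B_i$. So the construction never stalls and every test succeeds. Every iteration of either loop reads input, so the run is complete.

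Now let $\alpha$ be a $\emptyset'''$-computable input for $\mathcal N_4$. Every terminating test consumes exactly one block. In a lossless run, the results of the READs thus depend only on $j$ and $\alpha$. Define $\psi(j,k)$ as the result of the first READ of epoch $k$ when each test is replaced by skipping one block. This function is partial $\emptyset'''$-computable. Choose $j$ with $\varphi_j^{\emptyset'''}=\psi(j,\cdot)$.

We construct a lossless run that guesses this $j$. When epoch $k$ opens with the result $i$, we have $(j,k)\in B_i$. By (1), the run can guess $u$ such that
$$Y=\{y\mid P_i(j,k,u,y)\text{ diverges}\}$$
is infinite. We arrange that each test starts with some $y\in Y$ that is at least the length of the block it will read. For the first test, $y$ is guessed. During each test every simulation overflows, so step 2 can raise $z$ to the value needed for the next test.

If no $\#$ remains for a test, it may start with any $y\in Y$, and it takes the first alternative of step 3. If no $\#$ remains for a READ, that READ consumes the rest of the input. In all cases the run reads the whole of $\alpha$. ∎

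**LC-games with objectives beyond deterministic Büchi.** Propositions 1–3 give the announced fair reachability games. The automaton $\mathcal N_1$ can also be embedded in every objective $L$ that no deterministic Büchi automaton recognizes.

By Landweber's theorem [9], a deterministic Muller automaton for such an $L$ has a reachable accepting loop whose states are contained in a rejecting loop. Choose a state on the smaller loop, a word $v_0$ leading to it, and nonempty words $v_1,v_2$ traversing the two loops from it. Then
$$v_0\{v_1,v_2\}^*v_1^\omega\subseteq L,\qquad v_0(v_1^*v_2)^\omega\cap L=\emptyset. \tag{2}$$

**Proposition 4.** *Let $L$ be ω-regular and not recognized by a deterministic Büchi automaton. Some LC-game with objective $L$ has an asynchronous winning strategy, but no computable winning strategy, even with perfect information.*

*Proof.* Process 1 has no transitions, so infinite plays schedule only process 0. Process 0 first traverses a path of locations colored $v_0$. It then simulates $\mathcal N_1$, using observable channels as counters. Each input location is expanded into a path colored $v_2$, and each other location into a path colored $v_1$. The last location of a path carries the original outgoing transitions. Only the transitions on input letters are controllable.

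Every infinite play induces an infinite run of $\mathcal N_1$, and every infinite lossless run is induced by a play. By (2), the play is lost exactly when the run is complete. So playing the word from Proposition 2 wins. A computable strategy gives a computable feeder and loses by Proposition 3. ∎

**Better-quasi orderings.** For the positive results, fix a complete deterministic automaton for the objective. Extend each game state by the state this automaton reaches on the colors seen so far, including the current one. This component is not added to the observation.

Write $s\preceq t$ if each channel content in $s$ is a subword of the one in $t$, while all other components and the observations agree. Since losses can occur before and after a transition,
$$s\overset a\Rightarrow s',\quad s\preceq t,\quad t'\preceq s'\qquad\text{imply}\qquad t\overset a\Rightarrow t'. \tag{3}$$

We use two standard facts [2, 4]. First, upward-closed sets have finite bases, from which bases of their predecessor sets can be computed. Second, $\preceq$ is a better-quasi ordering, so the downward-closed sets are well-quasi-ordered by inclusion.

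**LC-games with deterministic Büchi objectives.** Let $T$ be the set of states whose automaton component is accepting. The *history* of a prefix is the sequence $h=(o_1,a_1)\cdots(o_n,a_n)$ of source observations and labels of its process-0 steps. Let $K(h)$ be the set of last states of prefixes with history $h$.

The set $K(h)$ may be infinite. It is downward-closed by (3), and membership in it is decidable uniformly in $h$. To test a state, start with its upward closure and work backwards through $h$. Alternately close under process-1 predecessors, which terminates by well-quasi-ordering, and take the predecessors for the next pair $(o_l,a_l)$. Finally, test for an initial state.

Call a set of states *good* if one asynchronous strategy makes all infinite plays from that set visit $T$ infinitely often. Subsets of good sets are good. So there are finitely many downward-closed sets $D_1,\ldots,D_m$ such that a downward-closed $K$ is good exactly when $D_l\not\subseteq K$ for all $l$. Each $D_l$ is decidable, since its complement has a finite basis. Searching for an element of each $D_l\setminus K(h)$ shows that
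$$\{h\mid K(h)\text{ is good}\}\quad\text{is computably enumerable.} \tag{4}$$

**Proposition 5.** *If an LC-game with a deterministic Büchi objective has an asynchronous winning strategy, then it has a computable one.*

*Proof.* A *plan* of depth $N\ge1$ at $h$ is a finite table of choices for the next $N$ process-0 steps, depending on the observations and labels seen after $h$. Its *outcomes* are the histories $hh'$ with $|h'|\le N$ that are compatible with these choices. It is *safe* if $K(hh')$ is good for every outcome.

The plan *serves* a prefix $\pi$ if every extension of $\pi$ by $N$ steps whose history is a prefix of an outcome enters $T$ during these steps. Serving is decidable, because the game is finitely branching. Safety is computably enumerable by (4).

Suppose that $K(h')$ is good for every prefix $h'$ of $h$, and that $\pi$ has at most $|h|$ steps. We claim that some safe plan at $h$ serves $\pi$.

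Take a strategy $\sigma$ that wins from $K(h)$. Its truncations are safe plans, because the Büchi condition ignores finite prefixes. If none of them served $\pi$, König's lemma would give an infinite extension of $\pi$ that avoids $T$ after $\pi$ and is compatible with $h$ followed by $\sigma$. If this play has fewer than $|h|$ process-0 steps, it ends with an infinite path of process 1 from some $K(h')$, where $h'$ is a prefix of $h$. This contradicts the goodness of $K(h')$. Otherwise a suffix of it starts in $K(h)$ and follows $\sigma$, which contradicts the choice of $\sigma$. The claim follows.

Effectively list all prefixes as $\pi_0,\pi_1,\ldots$, possibly with repetitions, so that $\pi_r$ has at most $r$ steps. Our strategy works in phases. Phase $r$ begins at a history $h$ with $|h|\ge r$. It searches for a safe plan at $h$ serving $\pi_r$ and follows that plan to its full depth.

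The set $K(\epsilon)$ is good by assumption, and safe plans preserve the hypothesis of the claim. Hence every search terminates. On histories that deviate from the chosen plans, the strategy makes a default choice. It is computable and asynchronous.

Consider an infinite play that follows it. If the play has finitely many process-0 steps, it ends with a path of process 1 from a good set, and so visits $T$ infinitely often. Otherwise it completes every phase. Each of its prefixes is then served, and is therefore followed by a visit to $T$. ∎

*Remark.* The resulting program contains descriptions of $D_1,\ldots,D_m$. The proof does not compute this program from the game.

**LC-games with step-counting strategies.** Now let the objective be given by a deterministic parity automaton, in which the least priority seen infinitely often must be even.

An *event* consists of the label of a step, replaced by a blank if it is in $\Sigma_1$, and the next observation. In this part, a *history* is an initial observation followed by a sequence of events that some prefix realizes. The set $K(h)$ of last states of these prefixes is finite, computable and downward-closed. Its elements share their observation and automaton state, so it has a priority.

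A history has an *odd repetition* if it has prefixes $h_1,h_2$, with $h_1$ strictly shorter, such that $K(h_1)\subseteq K(h_2)$ and the least priority from $h_1$ to $h_2$ is odd.

**Proposition 6.** *If an LC-game with an ω-regular objective has a step-counting winning strategy, then it has a low one.*

*Proof.* Every lost play has an odd repetition. Indeed, consider the occurrences of its least recurring priority after all smaller priorities have ceased, and apply the well-quasi-ordering to their knowledge sets. It therefore suffices to find a low strategy that avoids odd repetitions.

We first avoid them for $d$ steps. Form a finite parity game whose positions are the sets $K(h)$ for histories with at most $d$ events. At a position $K$, $\mathit{Player}_\exists$ makes an admissible choice, or a dummy choice if $p=1$. $\mathit{Player}_\forall$ selects an event permitted by this choice, and then any position contained in the set of successors of $K$ under that event. He loses if he cannot move.

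$\mathit{Player}_\exists$ wins this finite game from both initial positions by applying his winning strategy to the selected events. The current position is always a nonempty subset of $K(h)$, where $h$ records these events. By König's lemma, an infinite sequence of selected events is thus realized by a play of the LC-game. That play follows his strategy and has the same priorities.

Parity games are positionally determined [5], so some positional strategy $\theta$ wins from both initial positions. Use $\theta(K(h))$ for the first $d$ steps of the LC-game. Suppose that this produced an odd repetition $h_1,h_2$. In the finite game, $\mathit{Player}_\forall$ could move to $K(h_1)$ instead of $K(h_2)$ and repeat the resulting cycle forever. Its least priority is odd, contradicting the choice of $\theta$.

The finite-depth strategies without odd repetitions thus form an infinite computable tree under extension, with a computable bound on its branching. By the low basis theorem [8], every such tree has a low infinite path. This path is the required strategy. ∎

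**Summary of the results.** Propositions 1–6 combine into the following theorem.

**Theorem 1.** *For lossy channel games under incomplete information, with objectives on observations and finite plays won by $\mathit{Player}_\exists$, the following hold.*

- *The fair reachability game $\mathcal G(\mathcal N_4)$, which has a one-letter message alphabet and no finite plays, has an asynchronous winning strategy computable from $\emptyset''''$, but none computable from $\emptyset'''$.*
- *An ω-regular language $L$ is recognized by a deterministic Büchi automaton if and only if every game with objective $L$ that has an asynchronous winning strategy has a computable one.*
- *Every game with an ω-regular objective that has a step-counting winning strategy has a low one. The fair reachability game $\mathcal G(\mathcal N_1)$ has such a strategy, but no computable winning strategy, even with perfect information.*

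## 4 Conclusion

The finite-state strategy theorem for lossy channel reachability games does not extend to fair scheduling, even if finite automata are replaced by arbitrary programs. Consequently, no synthesis method that outputs programs, whether based on abstraction or not, can solve every winnable fair reachability game. Among ω-regular objectives, this obstacle is absent exactly for the deterministic Büchi ones.

The game $\mathcal G(\mathcal N_4)$ also separates the two notions of observation in [4]. A low step-counting strategy wins it, while no $\emptyset'''$-computable asynchronous strategy does. The fourth jump suffices for this particular game. We leave open whether it suffices for asynchronous strategies in all lossy channel parity games.

## References

[1] P. A. Abdulla, A. Bouajjani, J. d'Orso. Monotonic and downward closed games. *Journal of Logic and Computation* 18(1), 2008.

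[2] P. A. Abdulla, B. Jonsson. Verifying programs with unreliable channels. *Information and Computation* 127(2), 1996.

[3] P. A. Abdulla, B. Jonsson. Undecidable verification problems for programs with unreliable channels. *Information and Computation* 130(1), 1996.

[4] R. Dimitrova, B. Finkbeiner. Lossy channel games under incomplete information. *Strategic Reasoning*, EPTCS 112, 43–51, 2013.

[5] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[6] O. Finkel. Infinite games specified by 2-tape automata. *Annals of Pure and Applied Logic* 167(12), 2016.

[7] O. Finkel, M. Skrzypczak. On the expressive power of non-deterministic and unambiguous Petri nets over infinite words. *Fundamenta Informaticae* 183(3–4), 243–291, 2021.

[8] C. G. Jockusch, R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the AMS* 173, 1972.

[9] L. H. Landweber. Decision problems for ω-automata. *Mathematical Systems Theory* 3, 1969.

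[10] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[11] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29(2), 1984.

[12] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
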